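# Tight Bounds on the Number of Distinct Circuits in Nonadaptive Shadow Process Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows reconstruct all $k$-qubit reduced processes of an $n$-qubit channel to error $\epsilon$ from $O(\epsilon^{-2}\log n)$ random circuits, for fixed $k$ [R. Levy, D. Luo and B. K. Clark, arXiv:2110.02965]. Repeating a circuit is often much cheaper than loading a new one, so we ask how many *distinct* circuits are needed. We consider circuits that are drawn in advance, prepare a pure state on the system and $a$ ancilla qubits, and use the channel once per shot. For fixed $k$, large $n$ and $n^{-1/3}\le\epsilon\le2^{-10}$, the answer is $\Theta(1+4^{-a}\epsilon^{-2}\log n)$. The lower bound allows entangled inputs, unlimited repetitions and arbitrary post-processing. The upper bound uses polynomially many gates and shots. Without ancillas, repetition therefore saves only a $k$-dependent factor in circuits. For unitary channels and $k\ge2$, the same law holds with up to $2^{n/4}$ shots. With unlimited shots it changes to $\Theta(1+2^{-a}\epsilon^{-1}\sqrt{\log n})$.

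## I. Introduction

A large quantum device cannot be characterized in full, but its action on small sets of qubits can. Levy, Luo and Clark [1], and concurrently Kunjummen et al. [2], extended classical shadows [3] from states to processes. Theorem II.1 of Ref. [1] shows that $O_k(\epsilon^{-2}\log n)$ shots determine every $k$-qubit reduced process to error $\epsilon$. Their method, ShadowQPT, has an ancilla-based version that uses $n$ Bell pairs and a two-sided version that uses no ancillas.

That theorem assumes a new circuit for each shot. Because loading circuits is slow, the experiments in Ref. [1] repeat each one. The authors find that repetitions help up to a saturation point, and that they help the ancilla-based version more. They also point out that their proof of equivalence between the two versions fails once circuits are repeated. This leaves open whether better circuits or better post-processing could remove the saturation.

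Earlier work does not settle the question. Repeated circuits have been analyzed for particular state-shadow ensembles and estimators [4, 5]. Overlapping tomography [6] minimizes the number of settings for states, and $3^k$ settings determine all $k$-qubit marginals at any system size [7]. Applied to the Choi state, this gives an ancilla-based scheme with $9^k$ circuits for every $n$ and $\epsilon$. For exact tomography of a whole process, the required number of inputs is understood, including the savings from an ancilla [8] or from unitarity [9]. Those dimension counts do not apply to approximate local data. Statistical lower bounds for marginals and processes [10–12] count shots, so they say nothing when repetitions are free. We know of no earlier lower bound on distinct circuits for this task that grows with $n$ or $1/\epsilon$.

Here we determine the number of circuits and its dependence on the number of ancillas. Section II states the result for general channels, together with a weaker bound that survives adaptivity. Section III treats unitary channels, where the answer depends on the number of shots. Section IV gives the algorithms that attain the bounds, and Section V lists what remains open. All proofs are in the appendices.

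## II. Theoretical Analysis of Repeated Circuits

Write $\tau$ for the normalized trace, $\|\cdot\|$ for the operator norm, and $\|Y\|_2^2=\tau(Y^\dagger Y)$. Logarithms are natural unless marked. The constants $c,C>0$ are absolute and may change from line to line.

For an $n$-qubit channel $\mathcal E$ and Pauli strings $P,Q$, put
$$r(P,Q)=\tau\big(Q\,\mathcal E(P)\big)=\tau\big(P\,\mathcal E^\dagger(Q)\big).$$
The normalized Choi matrix of the reduced process on a set $S$ of $k$ qubits is
$$\rho_S=4^{-k}\sum_{P,Q\text{ on }S}r(P,Q)\,P^T\otimes Q .$$
Errors $\Delta r$ in the coefficients and the error $\Delta$ in $\rho_S$ are related by
$$\max|\Delta r|\le\|\Delta\|_1\le2^k\|\Delta\|_F\le4^k\max|\Delta r|.\tag{1}$$
For fixed $k$, the coefficient error is thus equivalent to the trace and Frobenius errors used in Ref. [1].

A **circuit with $a$ ancillas** prepares a pure state of $a+n$ qubits, applies $\mathcal E$ once to the last $n$, and measures all qubits in an orthonormal basis. The state and the basis are arbitrary. Mixed inputs, such as those made by resets, must be purified within the $a$ ancillas. The two-sided scheme has $a=0$, and the ancilla-based scheme has $a=n$.

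A **scheme** draws $K$ circuits from a joint distribution that does not depend on $\mathcal E$. It runs each circuit a prescribed number of times and processes the data arbitrarily. It is **$\epsilon$-accurate** on a class of channels if, for each channel in the class, with probability at least $2/3$ it estimates to within $\epsilon$ every $r(P,Q)$ with $|\mathrm{supp}\,P\cup\mathrm{supp}\,Q|\le k$.

Define
$$M=M(n,k)=\sum_{j=1}^k3^j\binom nj,\qquad \Phi(M,\epsilon)=\frac{\log(1+\epsilon^2M)}{\epsilon^2}\le M .$$

**Theorem II.1.**

(i) *Let $1\le k\le n$ and $0<\epsilon\le2^{-8}$. A scheme that is $\epsilon$-accurate on all channels has*
$$K\ge c\,4^{-a}\,\Phi(M,\epsilon).$$
*This holds even if the scheme receives exact descriptions of its $K$ output states.*

(ii) *Fix $k$, and let $n\ge n_0(k)$ and $2^{-\sqrt n}\le\epsilon\le1$. For every $a\ge0$ there is a scheme that is $\epsilon$-accurate on all channels with*
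$$K\le4k+C\,4^{-a}\min\{M,\ \epsilon^{-2}\log M\}.$$
*It uses $\mathrm{poly}(n)$ one- and two-qubit gates per circuit and $\mathrm{poly}(n)/\epsilon^4$ shots.*

In their common range, and apart from the additive $4k$, the two bounds agree up to an absolute constant when $\epsilon\ge M^{-1/3}$ or $\epsilon\le M^{-1/2}$.

Take $a=0$, fixed $k$ and $M^{-1/3}\le\epsilon\le2^{-8}$. Part (i) then demands $\Omega(\epsilon^{-2}\log n)$ circuits, which is the order of the *total number of shots* in Ref. [1]. No choice of ensemble or estimator removes the saturation of the two-sided scheme. Since $9^k$ circuits suffice with Bell pairs, the gap between the two schemes under repetition is unbounded.

The proof uses a channel that measures a hidden observable $X$, so that each circuit reveals only $4^a$ linear functionals of $X$. Lower bounds for linear sketches are often proved by hiding a signal in Gaussian noise [13]. Here the constraint $\|X\|\le1$ stands in the way, because a Gaussian combination of many local Pauli strings has operator norm far above its 2-norm. We instead clip a random signal and hide it behind geometrically shrinking independent copies of itself. The geometric superposition comes from Do Ba, Indyk, Price and Woodruff [14].

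A weaker obstruction remains when circuits are chosen adaptively.

**Proposition II.2.** *Let $k\le n$ and $0<\epsilon\le1$. Suppose each circuit may be chosen after seeing the exact output states of the earlier ones. Then $\epsilon$-accuracy on all channels, with $K\ge1$ circuits, requires*
$$K\ge c_k\,4^{-a}\min\{n^k,\ \epsilon^{-2k/(k+1)}\},$$
*where $c_k>0$ depends only on $k$.*

Both lower bounds are proved in Appendix A.

## III. Unitary Processes

Ref. [1] obtains large improvements by purifying the estimate when the process is known to be unitary. Unitarity can also save circuits. If $U\psi_1,\dots,U\psi_D$ are known with their relative phases, then the channel is known on all $D^2$ operators $|\psi_i\rangle\langle\psi_j|$. We show that this quadratic saving is the best possible, and that it requires exponentially many shots.

**Theorem III.1.** *Let $2\le k\le n-2$, $0<\epsilon\le2^{-10}$ and $M'=M(n-3,k-1)$. Consider schemes that are $\epsilon$-accurate on all unitary channels.*

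(i) *Every such scheme has $K\ge c\,2^{-a}\sqrt{\Phi(M',\epsilon)}$, even if it receives its exact output states.*

(ii) *If $k$ is fixed, $n\ge n_0(k)$ and the scheme uses at most $2^{n/4}$ shots in total, then $K\ge c\,4^{-a}\,\Phi(M',\epsilon)$.*

(iii) *If $k$ is fixed, $n\ge n_0(k)$ and $\epsilon\ge2^{-\sqrt n}$, there is such a scheme with*
$$K\le8+C\,2^{-a}\sqrt{\min\{M,\ \epsilon^{-2}\log M\}}.$$
*It uses finitely many shots. No efficiency is claimed for it.*

Parts (i) and (ii) are proved in Appendix B. When $\epsilon\ge n^{-1/3}$, both $\Phi(M,\epsilon)$ and $\Phi(M',\epsilon)$ are $\Theta_k(\epsilon^{-2}\log n)$. The two theorems and Eq. (1) therefore give the following.

**Corollary III.2.** *Fix $k$, and let $n$ be large and $n^{-1/3}\le\epsilon\le2^{-10}$. Up to factors depending only on $k$, the least number of circuits in a scheme that learns all $k$-qubit reduced processes to trace-norm error $\epsilon$ is:*

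| | At most $2^{n/4}$ shots | Unlimited shots |
|---|---|---|
| All channels | $1+4^{-a}\epsilon^{-2}\log n$ | $1+4^{-a}\epsilon^{-2}\log n$ |
| Unitary channels, $k\ge2$ | $1+4^{-a}\epsilon^{-2}\log n$ | $1+2^{-a}\epsilon^{-1}\sqrt{\log n}$ |

In all four cases, a bounded number of circuits suffices exactly when
$$a\ge\tfrac12\log_2\log n+\log_2(1/\epsilon)-O(1).$$
This is far below the $n$ ancillas of the Bell-pair scheme.

## IV. Algorithms with Few Circuits

Let $\mathcal P$ be the set of $M$ nonidentity Pauli strings of weight at most $k$. For each $Q\in\mathcal P$, the vector $r_Q=(r(P,Q))_{P\in\mathcal P}$ has Euclidean norm at most $\|\mathcal E^\dagger(Q)\|_2\le1$. We recover it from its inner products with
$$T=\big\lceil C_0\min\{M,\ \epsilon^{-2}\log M\}\big\rceil$$
random sign vectors, as in classical sketching [15]. Here $C_0$ is a large absolute constant. The aim is to obtain $4^a$ such inner products from each circuit, for many $Q$ at once. Using the ancillas as classical coins would give only $2^a$.

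### A. Input states

For each of the $4^a$ Pauli strings $A$ on the ancillas, draw a uniform vector $w_A\in\{\pm1\}^{\mathcal P}$. Draw a uniform stabilizer state $\chi$ on $a+n$ qubits. For a small $\lambda>0$, prepare
$$|\psi\rangle=\Theta_\chi\prod_{A,P}e^{-i\lambda w_A(P)\,A\otimes P}\,|\chi\rangle,\qquad\Theta_\chi=iI+(1-i)|\chi\rangle\langle\chi|,\tag{2}$$
with the product in any fixed order.

The state $\chi$ imitates a maximally mixed input. A small rotation alone would leave such an input unchanged, and $\Theta_\chi$ converts the rotation into a first-order signal. This gate is a Clifford conjugate of a multiply controlled phase, so it needs polynomially many gates and no further qubits [16]. At the output, the expectation of $A\otimes Q$ is close to
$$\delta_{A,I}\,r(I,Q)+2\lambda\langle w_A,r_Q\rangle.\tag{3}$$
A *reference circuit* uses $w=0$, so its input is $\chi$.

### B. Readout

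One basis must serve many noncommuting observables. Clean ancillas can supply the randomness for this [17]. We take it from a block $\mathcal B$ of output qubits instead.

First apply independent random single-qubit Clifford gates to $\mathcal B$. Let $R$ be a single-qubit Clifford gate with $R^3=I$ that cyclically permutes the three Pauli matrices. Controlled on the bits $z$ of $\mathcal B$, apply
$$R^{\,u_i+\sum_ju_{ij}z_j}$$
to each qubit $i\notin\mathcal B$, where the $u_i$ and $u_{ij}$ are independent and uniform in $\mathbb F_3$. This is a product of one- and two-qubit gates. Then measure in the computational basis. All random choices are made once per circuit.

Each shot measures the qubits outside $\mathcal B$ in Pauli bases selected by $z$. For a Pauli string of weight $v$ outside $\mathcal B$, we use the usual shadow estimator. It equals $3^v$ times the product of the outcomes on the support when the bases match, and zero otherwise.

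Fix $2k$ disjoint blocks of $b=\lfloor n/2k\rfloor$ output qubits. Assign to each block one reference circuit and $\lceil T/(k4^a)\rceil$ independent circuits of the form (2). Then $K\le4k+2T/4^a$.

### C. Post-processing

Each $Q\in\mathcal P$ avoids at least $k$ blocks. By Eq. (3), the circuits of those blocks give an estimate of $r(I,Q)$ and estimates $y_1,\dots,y_T$ of $\langle w_j,r_Q\rangle$ for $T$ independent sign vectors. If $\epsilon^{-2}\log M\le M$, output
$$\hat r(P,Q)=\frac1T\sum_{j=1}^Tw_j(P)\,y_j.\tag{4}$$
Otherwise solve for $r_Q$ by least squares. The remaining coefficients $r(P,I)=\delta_{P,I}$ are known.

### D. Unitary processes

Let $a'$ be the least integer with $4^{a'}\ge T$. Classically draw one pair $\psi,\chi$ as in Eq. (2) with $a'$ ancillas. Their system marginals are supported in a common subspace of dimension $D\le4\sqrt T$. Choose an orthonormal basis $e_1,\dots,e_D$ of it.

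Split this basis into $\lceil D/2^a\rceil$ groups of size at most $2^a$. For each group, use an input proportional to $\sum_i|i\rangle|e_i\rangle$. Use one more input proportional to $|0\rangle\sum_{i\le D}|e_i\rangle$. Measure every output in four orthonormal bases that distinguish all pure states. Such bases exist in every finite dimension [18].

These data determine $U$ on the subspace up to a global phase. We then compute the expectations approximated by Eq. (3) classically and post-process as above. Appendix C analyzes both algorithms.

## V. Conclusion

For nonadaptive schemes with pure inputs and one channel use per shot, we have found how many distinct circuits are needed to learn all reduced processes. In the range of Corollary III.2, two-sided ShadowQPT already has the optimal circuit count up to a $k$-dependent factor. For general channels, each added ancilla divides that count by four until it becomes constant. The constructions are asymptotic, and their shot counts exceed that of Ref. [1].

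Three questions remain. Proposition II.2 does not match our upper bound, so adaptivity may help. The bounds in Theorem II.1 differ by up to a logarithmic factor when $\epsilon$ is slightly above $M^{-1/2}$. Finally, we do not know whether the factor $4^{-a}$ can be attained with only $O_k(\epsilon^{-2}\log n)$ shots.

## References

[1] R. Levy, D. Luo and B. K. Clark, *Classical shadows for quantum process tomography on near-term quantum computers*, arXiv:2110.02965.

[2] J. Kunjummen, M. C. Tran, D. Carney and J. M. Taylor, Phys. Rev. A **107**, 042403 (2023).

[3] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[4] Y. Zhou and Q. Liu, *Performance analysis of multi-shot shadow estimation*, arXiv:2212.11068.

[5] J. Helsen and M. Walter, *Thrifty shadow estimation*, arXiv:2212.06240.

[6] J. Cotler and F. Wilczek, Phys. Rev. Lett. **124**, 100401 (2020).

[7] K. Hansenne et al., *Optimal overlapping tomography*, arXiv:2408.05730.

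[8] M. Caiaffa and M. Piani, *Correlation-assisted process tomography at large*, Phys. Rev. A (2018).

[9] C. H. Baldwin, A. Kalev and I. H. Deutsch, Phys. Rev. A **90**, 012110 (2014).

[10] N. Yu, *Sample efficient tomography via Pauli measurements*, arXiv:2009.04610.

[11] S.-H. Chiew, A. Angrisani and Z. Holmes, *The complexity of dynamical correlators*, arXiv:2607.15493.

[12] C. Bravo-Prieto, W. Gong and A. A. Mele, *Quantum memory advantage for quantum process tomography*, arXiv:2607.13476.

[13] E. Price and D. P. Woodruff, *(1+ε)-approximate sparse recovery*, FOCS 2011.

[14] K. Do Ba, P. Indyk, E. Price and D. P. Woodruff, *Lower bounds for sparse recovery*, SODA 2010.

[15] M. Charikar, K. Chen and M. Farach-Colton, *Finding frequent items in data streams*, ICALP 2002.

[16] A. Barenco et al., Phys. Rev. A **52**, 3457 (1995).

[17] M. C. Tran, D. K. Mark, W. W. Ho and S. Choi, Phys. Rev. X **13**, 011049 (2023); M. McGinley and M. Fava, arXiv:2212.02543.

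[18] P. Jaming, Appl. Comput. Harmon. Anal. **37**, 413 (2014); C. Carmeli, T. Heinosaari, J. Schultz and A. Toigo, Eur. Phys. J. D **69**, 179 (2015).

[19] D.-J. Feng and H. Hu, Commun. Pure Appl. Math. **62**, 1435 (2009).

[20] S. Heinrich, J. Complexity **8**, 277 (1992).

[21] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[22] D. Aharonov, J. Cotler and X.-L. Qi, Nat. Commun. **13**, 887 (2022); S. Chen, J. Cotler, H.-Y. Huang and J. Li, FOCS 2021.

[23] M. Marcus, Bull. Amer. Math. Soc. **69**, 494 (1963).

[24] R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018), Theorem 4.6.1.

## Appendix A: Proofs of the Lower Bounds for General Channels

We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The first lemma is a form of the known dimension bound for self-similar measures [19]. We include a direct proof.

**Lemma A.1.** *Let $J_0,J_1,\dots$ be independent and identically distributed on a finite set. Let $y$ map that set to $\mathbb R^T$, let $0<\eta<1$, and put $Y=\sum_{l\ge0}\eta^ly(J_l)$. Then $I(J_0;Y)\le T\log(1/\eta)$.*

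*Proof.* Write $Y=y(J_0)+\eta Y'$, where $Y'$ has the law of $Y$ and is independent of $J_0$. Let $\zeta$ be an independent standard Gaussian vector, and put $\phi(u)=h(Y+u\zeta)$ for $u>0$. This is finite because $Y$ is bounded. It is nondecreasing because adding independent noise cannot lower entropy. Hence
$$I(J_0;Y+u\zeta)=\phi(u)-h(\eta Y'+u\zeta)=\phi(u)-\phi(u/\eta)+T\log(1/\eta)\le T\log(1/\eta).$$
Let $u\to0$ and use the lower semicontinuity of mutual information under weak convergence. ∎

**Lemma A.2.** *Let $\mathcal P$ be any set of $M$ Pauli strings and let $0<\epsilon\le2^{-8}$. There are a random Hermitian operator $X$ with $\|X\|\le3/5$ and a finite random variable $J$ with the following properties.*

(a) *For every real-affine map $L$ into $\mathbb R^T$, $I(J;LX)\le5T$.*

(b) *Suppose a random variable $Y$ yields estimates of all $\tau(PX)$, $P\in\mathcal P$, that are simultaneously within $\epsilon$ with probability at least $5/8$. Then $I(J;Y)\ge c\,\Phi(M,\epsilon)$.*

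*Proof.* Put $s=\min\{M,\lfloor(256\epsilon)^{-2}\rfloor\}$ and $m=\lfloor M/s\rfloor$. Fix $s$ disjoint groups of $m$ strings in $\mathcal P$. Let $J$ consist of a uniform string $P_j$ from each group and a uniform sign $\xi_j$ for each group, all independent. Define
$$G(J)=4\epsilon\sum_{j=1}^s\xi_jP_j,\qquad\sigma=\|G\|_2=4\epsilon\sqrt s\le\tfrac1{64}.$$
At most $3s^2$ terms of $\tau(G^4)$ survive the average over signs, so $\mathbb E\,\tau(G^4)\le3\sigma^4$.

Obtain $F(J)$ by clipping the eigenvalues of $G(J)$ to $[-\frac12,\frac12]$. Then $\|F\|_2\le\sigma$. Since $\max\{|x|-\frac12,0\}\le x^2/2$, we also have $\mathbb E\|F-G\|_2^2\le\sigma^4$.

Take independent copies $J_0=J,J_1,J_2,\dots$ and set
$$X=\sum_{l\ge0}128^{-l}F(J_l).$$
Then $\|X\|\le64/127<3/5$. Lemma A.1, applied to the linear part of $L$, gives (a), because $\log128<5$.

For (b), the triangle inequality gives
$$\big(\mathbb E\|X-G(J)\|_2^2\big)^{1/2}\le\sigma^2+\sigma/127\le\sigma/32.$$
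Call a group *spoiled* if it contains a string $P$ with $|\tau(P(X-G(J)))|\ge\epsilon$. Pauli strings are orthonormal, so the expected number of spoiled groups is at most $(\sigma/32\epsilon)^2=s/64$.

Suppose the estimates are accurate and group $j$ is not spoiled. Then every estimate in that group is at distance less than $2\epsilon$ from the corresponding coefficient of $G(J)$, which is $0$ or $\pm4\epsilon$. The estimate of largest magnitude therefore identifies $(P_j,\xi_j)$. Averaged over $j$, this decoder errs with probability at most $3/8+1/64<0.4$.

Let $h_2$ denote the binary entropy. Independence of the groups, Fano's inequality and concavity give
$$I(J;Y)\ge s\big[\log(2m)-h_2(0.4)-0.4\log(2m-1)\big]\ge\frac s{40}\log(2m).$$
For the last step, use $h_2(0.4)<0.971\log2$ and treat $m=1$ and $m\ge2$ separately.

If $s=M$, then (b) follows from $\Phi\le M$. Otherwise $s\ge\frac12(256\epsilon)^{-2}$ and $2m\ge\max\{2,M/s\}\ge1+\epsilon^2M$, which again gives (b). ∎

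**Proof of Theorem II.1(i).** For Hermitian $X$ with $\|X\|\le1$, define the channel
$$\mathcal E_X(\rho)=\mathrm{tr}\Big[\rho\,\frac{I+X}2\Big]\,|0^n\rangle\langle0^n|+\mathrm{tr}\Big[\rho\,\frac{I-X}2\Big]\,|1^n\rangle\langle1^n|.$$
It satisfies $\mathcal E_X^\dagger(Z_i)=X$ for every $i$. Choosing $i\in\mathrm{supp}\,P$ shows that an accurate scheme estimates $r(P,Z_i)=\tau(PX)$ for all $M$ nonidentity strings of weight at most $k$.

For an input $\psi$, put
$$L_\psi X=\mathrm{tr}_{\rm sys}\big[(I\otimes X)|\psi\rangle\langle\psi|\big].$$
This is a Hermitian $2^a\times2^a$ matrix, so it consists of $4^a$ real linear functionals of $X$. The output state depends on $X$ only through $L_\psi X$.

Draw $(J,X)$ from Lemma A.2, independently of the list $\mathcal C$ of circuits. By data processing and the two parts of that lemma,
$$c\,\Phi(M,\epsilon)\le I(J;\mathcal C,\text{estimates})=I(J;\text{estimates}\mid\mathcal C)\le5K4^a.\qquad∎$$

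**Proof of Proposition II.2.** We use the standard Gaussian-prior method [20]. For $k\le q\le n$, put $m=M(q,k)$ and $\beta=(16mq)^{-1/2}$. Let $X=\beta\sum_Pg_PP$, where $P$ ranges over the nonidentity strings of weight at most $k$ on the first $q$ qubits, and the $g_P$ are independent standard Gaussians. The tail bound for matrix Gaussian series [21] gives
$$\Pr[\|X\|>1]\le2\cdot2^q\,e^{-1/(2\beta^2m)}=2^{q+1}e^{-8q}<0.01.$$

Run the strategy on the values $L_\psi X$, extending it arbitrarily to answers that no channel produces. It then succeeds with probability at least $0.99\cdot\frac23=0.66$.

Suppose $K4^a\le m/2$ and $\epsilon\le\beta/2$. By induction on the queries, the posterior of $g$ is Gaussian, and its covariance is an orthogonal projection of rank at least $m/2$. Some coefficient $\beta g_P$ therefore has posterior variance at least $\beta^2/2$. It lies within $\epsilon$ of its estimate with probability at most $2\epsilon/(\beta\sqrt\pi)<0.57$, a contradiction.

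Thus $K4^a>m/2$ whenever $64\epsilon^2mq\le1$. Take the largest admissible $q$ and use $m=\Theta_k(q^k)$. If no $q\ge k$ is admissible, then $\epsilon$ is bounded below in terms of $k$, and the claim holds for small enough $c_k$. ∎

## Appendix B: Proofs of the Lower Bounds for Unitary Channels

### 1. The random unitary

Put $d=2^{n-3}$. Take $(J,X)$ from Lemma A.2 with accuracy $4\epsilon$, for the $M'$ nonidentity strings of weight at most $k-1$ on qubits $4,\dots,n$. On qubits $2,\dots,n$ define
$$\tilde X=X\oplus X\oplus I\oplus(-I),\qquad\Sigma=(I-\tilde X^2)^{1/2},$$
with blocks indexed by qubits 2 and 3. Let $H,W_0,W_1$ be independent Haar unitaries of dimension $4d$. With blocks indexed by qubit 1, set
$$O=\begin{pmatrix}\tilde X&\Sigma H\\H^\dagger\Sigma&-H^\dagger\tilde XH\end{pmatrix}.$$
This operator is Hermitian and traceless, and $O^2=I$. Hence $O=U_0^\dagger Z_1U_0$ for a unitary $U_0$ depending on $O$. Our instance is
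$$U=WU_0,\qquad W=W_0\oplus W_1.$$

Since $U^\dagger Z_1U=O$, each of the $M'$ strings $P$ satisfies
$$r(P,Z_1)+r(Z_1P,Z_1)=\tau\big((I+Z_1)PO\big)=\tfrac12\tau(PX).$$
Both coefficients involve at most $k$ qubits. An $\epsilon$-accurate scheme therefore estimates every $\tau(PX)$ to within $4\epsilon$. Because $\Phi(M',4\epsilon)\ge\Phi(M',\epsilon)/16$, Lemma A.2(b) gives
$$I(J;\text{estimates}\mid\mathcal C)\ge c\,\Phi(M',\epsilon).\tag{B1}$$
For the rest of this appendix we condition on the circuits $\mathcal C$.

### 2. Proof of Theorem III.1(i)

Let $D=8K2^a$. If $D>d/8$, the claim follows from $\Phi(M',\epsilon)\le M'\le d^2$. So assume $D\le d/8$.

The system marginals of all inputs are supported in $\mathbb C^8\otimes E$ for some $D$-dimensional subspace $E\subset\mathbb C^d$. Let $V_0$ be an isometry onto $E$, and put $V=I_4\otimes V_0$ and $\mathcal V=V\oplus V$. All output states are functions of $U\mathcal V$.

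For a Haar unitary $W_0$ and a fixed matrix $B$, the law of $W_0B$ depends only on $B^\dagger B$. The two halves of $U_0\mathcal V$ have Gram matrices $(I\pm\mathcal V^\dagger O\mathcal V)/2$. Therefore the conditional law of the outputs depends only on $\mathcal V^\dagger O\mathcal V$. It suffices to prove
$$I(J;\mathcal V^\dagger O\mathcal V)\le CD^2.\tag{B2}$$

This matrix depends on $H$ only through $HV$. We may take $HV=\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$, where $\Gamma$ is an independent $4d\times4D$ matrix of standard complex Gaussians. Write $\Gamma_1,\dots,\Gamma_4$ for its $d\times4D$ blocks. Then $\mathcal V^\dagger O\mathcal V$ is a function of
$$V_0^\dagger XV_0,\qquad B_i=V_0^\dagger\sqrt{I-X^2}\,\Gamma_i\ \ (i=1,2),\qquad\Omega_\pm=\Gamma^\dagger\frac{I\pm\tilde X}2\Gamma.$$
Note that $\mathbb E[\Omega_\pm\mid X]=(2d\pm\mathrm{tr}X)I$. Define
$$LX=(V_0^\dagger XV_0,\ \mathrm{tr}X),\qquad N=\Big(B_1,\ B_2,\ \frac{\Omega_+-\mathbb E[\Omega_+|X]}{\sqrt d},\ \frac{\Omega_--\mathbb E[\Omega_-|X]}{\sqrt d}\Big).$$
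The pair $(LX,N)$ determines $\mathcal V^\dagger O\mathcal V$, and $N$ is independent of $J$ given $X$. By the chain rule and Lemma A.2(a),
$$I(J;LX,N)\le5(D^2+1)+h(N)-h(N\mid X).\tag{B3}$$

Represent a Hermitian matrix by its diagonal and by the real and imaginary parts of its upper triangle. Then $N$ has $48D^2$ real coordinates, each with second moment at most 4. Thus $h(N)\le24D^2\log(8\pi e)$.

It remains to show that $h(N\mid X)\ge0$. Given $X$, the columns of $B_1$ and $B_2$ are independent complex Gaussians with covariance at least $0.64\,I$. Their entropy is positive. Given $X,\Gamma_1,\Gamma_2$, the matrices $\Omega_+$ and $\Omega_-$ are translates of the independent matrices $\Gamma_3^\dagger\Gamma_3$ and $\Gamma_4^\dagger\Gamma_4$. It is therefore enough to prove $h(\Gamma_3^\dagger\Gamma_3/\sqrt d)\ge0$.

Let $g_1,\dots,g_{4D}$ be the columns of $\Gamma_3$, and recall that $4D\le d/2$. Apply the chain rule column by column. At step $i$, condition on $g_1,\dots,g_{i-1}$, which can only lower the entropy.

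- The vector $(g_j^\dagger g_i/\sqrt d)_{j<i}$ is complex Gaussian. The determinant of its covariance is distributed as $\prod_{j<i}(\gamma_j/d)$, where $\gamma_j$ is Gamma distributed with shape $d-j+1$. By Jensen's inequality, $\mathbb E\log\gamma_j\ge-\log\mathbb E\gamma_j^{-1}=\log(d-j)\ge\log(d/2)$. The conditional entropy is thus at least $(i-1)\log(\pi e/2)\ge0$.
- Given that vector as well, $\|g_i\|^2$ is a translate of a Gamma variable with shape $d-i+1$. By Stirling's bound, its density is at most $(2\pi(d-i))^{-1/2}$. Hence $\|g_i\|^2/\sqrt d$ has density below 1 and nonnegative entropy.

So (B3) implies (B2). Comparing with (B1) gives $K^24^a\ge c\,\Phi(M',\epsilon)$. ∎

### 3. Proof of Theorem III.1(ii)

We may assume $4^a\le M'$, since otherwise the claim is trivial. Let $t\le2^{n/4}$ be the number of shots. The next lemma is a block-diagonal version of the known fact that few unentangled experiments cannot tell a fixed Haar unitary from a freshly drawn one [22].

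**Lemma B.1.** *Fix $U_0$ and the circuits. Replacing the single random $W$ by an independent copy in each shot changes the law of the outcomes by at most $t^2/2^n$ in total variation.*

*Proof.* A given outcome sequence has probability $|f(W)|^2$, where $f=f_1\cdots f_t$ is a product of linear forms. Let $G=G_0\oplus G_1$ have independent complex Gaussian entries of variance $1/(4d)$ in each block.

By Wick's formula, $\mathbb E|f(G)|^2$ is the permanent of the covariance matrix of the $f_i(G)$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries [23]. Since $G$ and $W$ have equal second moments,
$$\mathbb E|f(G)|^2\ge\prod_i\mathbb E|f_i(W)|^2.\tag{B4}$$

Decompose $W\mapsto W^{\otimes t}$ orthogonally into irreducible representations of $\mathrm U(4d)\times\mathrm U(4d)$. The decomposition extends polynomially to all block-diagonal matrices. Write $f(\cdot)=\sum_\pi\mathrm{tr}[B_\pi\pi(\cdot)]$, summing over inequivalent representations. The product $GW$ has the law of $G$, so Schur orthogonality gives
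$$\mathbb E|f(G)|^2=\sum_\pi\frac{\mathbb E\|B_\pi\pi(G)\|_F^2}{\dim\pi}\le\big\|\mathbb E(GG^\dagger)^{\otimes t}\big\|\ \mathbb E|f(W)|^2.\tag{B5}$$

Wick's formula also gives
$$\mathbb E(G_0G_0^\dagger)^{\otimes u}=\sum_{\varsigma\in S_u}(4d)^{\mathrm{cyc}(\varsigma)-u}\,\varsigma,$$
where $\varsigma$ permutes the tensor factors. Its norm is at most $\prod_{j<u}(1+j/4d)\le e^{u^2/8d}$. Up to the order of the factors, each block of $\mathbb E(GG^\dagger)^{\otimes t}$ is a tensor product of two such operators with degrees summing to $t$. The norm in (B5) is therefore at most $e^{t^2/8d}=e^{t^2/2^n}$.

By (B4) and (B5), every outcome sequence is at least $e^{-t^2/2^n}$ times as likely with one $W$ as with independent copies. This implies the bound. ∎

With an independent $W$ in each shot, the output on input $\psi$ is
$$\sum_\pm\tfrac12L_\psi(I\pm O)\otimes\frac{I\pm Z_1}{2^n}.$$
Next replace $O$ by its average over $H$,
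$$\bar O=\tilde X\oplus\big(-\tau(\tilde X)I\big).$$
This has norm at most 1 and is an affine function of $X$.

The first two Haar moments give $\mathbb E_H|\langle u|O-\bar O|v\rangle|^2\le C2^{-n}$ for unit vectors $u,v$. Using a Schmidt decomposition of $\psi$, we get $\mathbb E_H\|L_\psi(O-\bar O)\|_F^2\le C2^{-n}$, and hence
$$\mathbb E_H\|L_\psi(O-\bar O)\|_1\le C\,2^{(a-n)/2}.$$

For each $X$, the two replacements together change the law of the data by at most
$$t^22^{-n}+Ct\,2^{(a-n)/2}=o(1),$$
because $4^a\le M'=\mathrm{poly}(n)$. For large $n$, the modified experiment therefore still estimates all $\tau(PX)$ to within $4\epsilon$ with probability at least $5/8$, so it obeys (B1). Its data depend on $X$ only through the $K4^a$ real affine functionals $L_\psi\bar O$. Lemma A.2(a) gives $5K4^a\ge c\,\Phi(M',\epsilon)$. ∎

## Appendix C: Proofs of the Upper Bounds

**Lemma C.1.** *Let $\ell=4^aM$ and $\lambda\ell\le1$. Fix $\mathcal E$, the signs $w$, and strings $A,Q$. For the input (2), the output expectation of $A\otimes Q$ differs from (3) by at most $C(\lambda\ell)^2+\varepsilon_\chi$, where $\mathbb E\,\varepsilon_\chi^2\le C2^{-n}$. The same holds for $w=0$.*

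*Proof.* Put $\Xi=\sum_{A',P}w_{A'}(P)\,A'\otimes P$. Then $\tau(\Xi)=0$ and $\|\Xi\|\le\ell$. The product in (2) is within $e^{\lambda\ell}-1-\lambda\ell\le(\lambda\ell)^2$ of $I-i\lambda\Xi$. Applying $\Theta_\chi$ gives
$$\psi=\chi+\lambda\Xi\chi+e,\qquad\|e\|\le(\lambda\ell)^2+\sqrt2\,\lambda\,|\langle\Xi\rangle_\chi|.$$
For $Y=A\otimes\mathcal E^\dagger(Q)$, which has norm at most 1, it follows that
$$\langle Y\rangle_\psi=\langle Y\rangle_\chi+\lambda\langle Y\Xi+\Xi Y\rangle_\chi+O\big((\lambda\ell)^2+\lambda|\langle\Xi\rangle_\chi|\big).$$
Stabilizer states form a 2-design. Hence $\mathbb E(\langle Y'\rangle_\chi-\tau(Y'))^2\le2^{-n}\|Y'\|^2$ for every Hermitian $Y'$. Apply this to $Y$, $\lambda(Y\Xi+\Xi Y)$ and $\lambda\Xi$. Finally, $\tau(Y)=\delta_{A,I}r(I,Q)$ and $\tau(Y\Xi)=\langle w_A,r_Q\rangle$. ∎

**Lemma C.2.** *Fix a state $\rho$ and a Pauli string $Y$ of weight $v$ outside a block $\mathcal B$ of $b$ qubits. Let $\mu$ be the mean over shots of the estimator in Section IV B. Averaged over the choice of readout circuit,*
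$$\mathbb E\,(\mu-\mathrm{tr}\,\rho Y)^2\le3^v(2/3)^b.$$

*Proof.* Let $\rho'$ be the state after the Clifford gates on $\mathcal B$, and let $p(z)$ be the probability of outcome $z$ on that block. Then
$$\mu=\sum_z3^v\,\mathbf 1[\text{the bases selected by }z\text{ match }Y]\ \mathrm{tr}\big[\rho'(|z\rangle\langle z|\otimes Y)\big].$$
A uniformly random affine map over $\mathbb F_3$ takes uniform, pairwise independent values. So, over the choice of the $u_i$ and $u_{ij}$, the mean of $\mu$ is $\mathrm{tr}\,\rho Y$ and its variance is at most $3^v\sum_zp(z)^2$. Averaging over the Clifford gates gives
$$\mathbb E\sum_zp(z)^2=\mathrm{tr}\Big[\rho_{\mathcal B}^{\otimes2}\Big(\frac{I+\mathrm{SWAP}}3\Big)^{\otimes b}\Big]\le(2/3)^b.\qquad∎$$

**Proof of Theorem II.1(ii).** If $4^a>4T$, leave ancillas idle until $T\le4^a\le4T$. The scheme then has $K=4k$. We may thus assume $4^a\le4T=\mathrm{poly}(n)$. In particular, $\ell$, $3^{a+k}$, $K$ and the number of gates per circuit are all polynomial in $n$.

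Set $\lambda=c_1\epsilon/\ell^2$, with $c_1$ small enough that the term $C(\lambda\ell)^2$ in Lemma C.1 is at most $\lambda\epsilon/6$.

The random errors in Lemmas C.1 and C.2 have mean square $2^{-\Omega_k(n)}$, whereas $\lambda\epsilon\ge2^{-2\sqrt n}/\mathrm{poly}(n)$. Only polynomially many expectations are used. By Markov's inequality and a union bound, with probability $1-o(1)$ these errors contribute at most $\lambda\epsilon/6$ to each expectation. By Hoeffding's inequality, $\mathrm{poly}(n)/\epsilon^4$ shots make every sampling error at most $\lambda\epsilon/6$, again with probability $1-o(1)$.

Every quantity (3) that the scheme uses is then known to within $\lambda\epsilon/2$. The reference circuits give $r(I,Q)$. Subtracting it when $A=I$ and dividing by $2\lambda$ yields
$$|y_j-\langle w_j,r_Q\rangle|\le\epsilon/2\quad\text{for all }j\text{ and }Q.\tag{C1}$$

Suppose first that $\epsilon^{-2}\log M\le M$. Apart from the error (C1), the estimator (4) differs from $r(P,Q)$ by
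$$\frac1T\sum_j\sum_{P'\ne P}w_j(P)\,w_j(P')\,r(P',Q).$$
This is a sum of independent signs whose squared coefficients total at most $1/T$. It exceeds $\epsilon/2$ in magnitude with probability at most $2e^{-T\epsilon^2/8}$. For $C_0\ge24$, a union bound over the $M^2$ pairs $(P,Q)$ gives failure probability $o(1)$.

Otherwise $T\ge C_0M$. For large $C_0$, a $T\times M$ matrix of independent signs has least singular value at least $\sqrt T/2$, except with probability $2e^{-M}$ [24]. By (C1), least squares then recovers $r_Q$ with Euclidean error at most $\epsilon$. A union bound over $Q$ completes the proof. ∎

**Proof of Theorem III.1(iii).** The scheme of Section IV D uses
$$4\big(\lceil D/2^a\rceil+1\big)\le8+16\cdot2^{-a}\sqrt T$$
circuits. The map from pure states to their outcome distributions in the four bases is continuous and injective on a compact space. Its inverse is therefore uniformly continuous. Finitely many shots determine all outputs to any prescribed precision, with probability as close to 1 as desired.

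The output of a group gives its vectors $Ue_i$ up to one common phase. Each $Ue_i$ has inner product $D^{-1/2}$ with the system part $D^{-1/2}\sum_jUe_j$ of the last output, and this fixes the relative phases between groups. So $U$ is known on the span of the $e_i$, up to a global phase and to any prescribed precision.

We can now compute the expectations of all $A\otimes Q$ in $(I\otimes U)\psi$ and $(I\otimes U)\chi$ to within $\lambda\epsilon/6$, with $\lambda$ chosen as above for $a'$ ancillas. Lemma C.1 and a union bound give (C1) for $4^{a'}\ge T$ independent sign vectors. The last two paragraphs of the preceding proof then apply unchanged. ∎
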